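# Unbiasedness of the Generalized Likelihood Ratio Method for Non-Injective Maps with Singular Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized likelihood ratio (GLR) method estimates the derivative of $\mathbb E[\varphi(g(X;\theta))]$ for a possibly discontinuous $\varphi$. Peng, Fu, Hu, L'Ecuyer and Tuffin proved its unbiasedness for an invertible $C^2$ map $g$ of $\mathbb R^n$ under tail and domination conditions. We show that invertibility, even locally, is unnecessary when the input density is positive. The Jacobian may be singular on a null set, and integrability of the estimator alone prevents that set from causing bias. Under a weaker tail condition, we prove unbiasedness for almost every $\theta$, and at every $\theta$ where the weight is continuous and the estimator is locally uniformly integrable. When $g$ and $\partial_\theta g$ are locally bounded, $C^2$ can be replaced by the Sobolev class $W^{2,\max(1,n/2)}_{\rm loc}$, and the exponent $n/2$ is sharp for $n\ge3$. For smooth models with an integrable weight, we compute the exact bias and show that our tail condition is necessary and sufficient for unbiasedness with smooth multiplicative factors. The condition holds automatically for exponential polynomials of normal inputs whose Jacobian determinant does not vanish identically for any $\theta$.

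## 1 Introduction

A simulation model turns a vector $X$ of random inputs into a sample performance. Sensitivity analysis and optimization require the derivative of its mean with respect to a parameter $\theta$ [1]. Infinitesimal perturbation analysis differentiates the sample performance and generally needs it to be continuous [6]. The likelihood ratio (LR) method differentiates the input density and needs the parameter to appear there [9]. Neither applies directly to an indicator function whose boundary moves with $\theta$, as happens in density estimation and in barrier options.

For a performance $\varphi(g(X;\theta))$, the push-out LR method moves $\theta$ into the density by an explicit change of variables [18]. The generalized LR (GLR) method of Peng et al. [14] computes its weight from derivatives of $g$ and of the input density. It needs only local invertibility, but its justification imposes conditions on smoothed versions of $\varphi$. Uniform inputs, which produce boundary terms, are treated in [13], and related density estimators in [15]. Theorem 1 of Peng, Fu, Hu, L'Ecuyer and Tuffin [12] removes the conditions on smoothed functions. It assumes a globally invertible $C^2$ map, decay of certain tail integrals, and an integrable envelope for the estimator.

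The closest later work is by Ren and Fu [16], who derive GLR with a surface term from the Leibniz rule on bounded supports and outline an extension to unbounded supports. This approach is developed further in [17]; see also [8] for surface corrections for piecewise smooth payoffs. Section 3 of [16] states the formula for Jacobians that are invertible almost everywhere. Its argument covers the closed support by finitely many neighborhoods on which $g$ is a diffeomorphism, which is possible only when there are no singular points. Examples 4 and 5 below show that singular points can in fact cause bias.

In this work, we improve Theorem 1 of [12] in four respects, for input densities that are positive on an open support.

1. **Invertibility.** The map may be many-to-one and may have singular points. We require only that the estimator be defined almost surely. The singular set needs no further condition.
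2. **Smoothness.** For locally bounded $g$ and $\partial_\theta g$, second derivatives in $L^{\max(1,n/2)}_{\rm loc}$ suffice. For $n\ge3$, every smaller exponent fails.
3. **Tails.** The tail condition is weakened. For smooth models with an integrable weight, the new condition is necessary as well as sufficient once bounded smooth factors are allowed in the performance. We also give the exact bias for smooth models without any tail condition.
4. **Domination.** Integrability of the estimator jointly in $(X,\theta)$ gives unbiasedness for almost every $\theta$. Uniform integrability, with continuity of the weight and of any boundary term, gives it at a prescribed $\theta$.

The argument rests on the fact that the GLR weight is the derivative of $\log(f/|\det J|)$ along the level curves of $g$, where $f$ is the input density and $J$ is the Jacobian. This logarithm is infinite on the singular set. We can therefore use it to cut that set away, at a cost bounded by the estimator itself. The identity is a form of Liouville's formula and appears for invertible maps in [16, Proposition 2]. Truncating a transported quantity is the renormalization idea of DiPerna and Lions [4]. To our knowledge, their combination to remove the singular set is new.

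Section 2 gives the conditions and the main theorem. Section 3 examines their sharpness, Section 4 gives applications, and Section 5 concludes. The proofs are in the appendix.

## 2 Generalized Likelihood Ratio Method

Let $\Theta$ be an open interval and $D\subseteq\mathbb R^n$ an open set. Let
$$g:D\times\Theta\to\mathbb R^n,\qquad f:D\times\Theta\to(0,\infty),\qquad \varphi:\mathbb R^n\to\mathbb R$$
be Borel functions. To allow boundary terms, let $\Omega\subseteq\mathbb R^n$ be an open set with locally Lipschitz boundary, outer normal $\nu$ and surface measure $\sigma$. Put $S=D\cap\Omega$ and $\Sigma=D\cap\partial\Omega$. The input $X$ has density $f(\cdot;\theta)$ on $S$, and we wish to differentiate
$$\alpha(\theta):=\mathbb E_\theta[\varphi(g(X;\theta))].$$
The setting of [12, Theorem 1] is $D=\Omega=\mathbb R^n$, in which $\Sigma$ is empty.

Let $J$ be the Jacobian of $g$ in $x$, and let $\Delta=\det J$. Where $\Delta\ne0$, define
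$$r:=J^{-1}\partial_\theta g,\qquad Lh:=\partial_\theta h-\sum_{i=1}^n r_i\,\partial_{x_i}h,\qquad p:=\frac f{|\Delta|},\qquad \ell:=\log p .$$
The GLR estimator is
$$G(X;\theta):=\varphi(g(X;\theta))\,w(X;\theta),\qquad w:=L\log f-\operatorname{trace}(J^{-1}LJ). \tag{1}$$
We set $r=0$ and $w=0$ where $\Delta=0$. The boundary term is
$$B(\theta):=\int_\Sigma\varphi(g)\,f\,r\cdot\nu\,d\sigma ,$$
and $B^*(\theta)$ denotes the integral of the absolute value of the same integrand.

Differentiating $Jr=\partial_\theta g$ in $x$ and using the symmetry of second derivatives gives $LJ=J\nabla_xr$. Hence $\operatorname{div}_x r=\operatorname{trace}(J^{-1}LJ)=L\log|\Delta|$, and on $\{\Delta\ne0\}$,
$$Lg=0,\qquad wf=\partial_\theta f-\operatorname{div}_x(fr),\qquad L\ell=w. \tag{2}$$
The second identity shows that (1) is the estimator of [12, 14].

For Sobolev functions, derivatives of $r$, $\Delta$ and $\ell$ mean the expressions obtained from the weak derivatives of $g$ and $\log f$ by the rules of calculus. Then (2) holds almost everywhere (a.e.) as an algebraic identity. Values on $\Sigma\times\Theta$ are traces. All norms of vectors and arrays are Euclidean.

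**Example 1.** *Let $X$ be standard normal, $g=1-x^2-\theta$ with $\theta<1$, and $\varphi(y)=\mathbf 1\{y\le0\}$. Then $\alpha'$ is the density of $1-X^2$. The map is not invertible in any neighborhood of zero, and $w=(1+x^{-2})/2$ is not integrable. However,*
$$G=\tfrac12\mathbf 1\{X^2\ge1-\theta\}(1+X^{-2})$$
*is bounded, locally uniformly in $\theta$. Our integrability condition will therefore concern $G$ rather than $w$.*

For $R\ge1$ and a compact interval $I\subset\Theta$, let
$$E_{R,I}:=\{(x,\theta)\in S\times I:\ \Delta\ne0,\ |g|\le R,\ |\ell|\le R\}.$$
We use the following conditions.

**(B.1)** $g\in W^{2,1}_{\rm loc}(D\times\Theta)$ and $\log f\in W^{1,1}_{\rm loc}(D\times\Theta)$, and both are continuous in $\theta$ for a.e. $x$. The functions $\partial_\theta g$ and $\log f$ are locally bounded. If $n\ge3$, then $|J|^{n-2}|\nabla_xJ|$ is locally integrable. For each $\theta$, $\Delta(X;\theta)\ne0$ almost surely.

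**(B.2)** For all $R$ and $I$, there are Lipschitz functions $\chi_k:D\times I\to[0,1]$ with compact support such that $\chi_k\to1$ pointwise and
$$\int_{E_{R,I}}|L\chi_k|\,f\,dx\,d\theta\to0 .$$

**(B.3)** $\mathbb E_\theta|\varphi(g(X;\theta))|<\infty$ for some $\theta$, and $\theta\mapsto\mathbb E_\theta|G(X;\theta)|+B^*(\theta)$ is locally integrable.

**Remark 1.** *The last requirement in (B.1) says only that formula (1) can be evaluated with probability one. The requirement for $n\ge3$ holds if $g$ is also locally Lipschitz. It also holds if $g$ is locally bounded and belongs to $W^{2,n/2}_{\rm loc}$. Indeed, on a ball in $x$, the Gagliardo–Nirenberg inequality [11] gives*
$$\|J\|_{n}\le C\big(\|g\|_\infty^{1/2}\|\nabla_xJ\|_{n/2}^{1/2}+\|g\|_\infty\big).$$
*Raise this to the power $n$, integrate in $\theta$, and use $|J|^{n-2}|\nabla_xJ|\le|J|^n+|\nabla_xJ|^{n/2}$.*

Condition (B.2) is the tail condition. Its cutoffs may equal one on the singular set, and the integral ignores the region where $|g|$ or $|\ell|$ is large.

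**Proposition 1.** *Each of the following implies (B.2).*

*(a) Every $E_{R,I}$ lies in a compact subset of $D\times I$. This is so if $D=\mathbb R^n$, $g$ is continuous, and each $g(\cdot;\theta)$ is a bijection of $\mathbb R^n$.*

*(b) $D=\mathbb R^n$ and, for each $i$,*
$$\lim_{x_i\to\pm\infty}\int_{\mathbb R^{n-1}}\sup_\theta|r_if|\prod_{j\ne i}dx_j=0 .$$

*(c) $D=\mathbb R^n$ and $|r\cdot x|\,f/(1+|x|^2)$ is integrable over every $E_{R,I}$.*

**Theorem 1.** *Assume (B.1)–(B.3).*

*(i) The function $\alpha$ is finite, and for all $s<t$ in $\Theta$,*
$$\alpha(t)-\alpha(s)=\int_s^t\big(\mathbb E_\theta[G(X;\theta)]+B(\theta)\big)\,d\theta . \tag{3}$$
*In particular, for almost every $\theta$,*
$$\alpha'(\theta)=\mathbb E_\theta[G(X;\theta)]+B(\theta). \tag{4}$$

*(ii) Equation (4) holds at a given $\theta_0$ if $w(x;\cdot)$ is continuous at $\theta_0$ for a.e. $x$, $B$ is continuous at $\theta_0$, and for some $\delta>0$,*
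$$\lim_{K\to\infty}\ \sup_{|\theta-\theta_0|\le\delta}\mathbb E_\theta\big[|G|\,\mathbf 1\{|G|>K\}\big]=0. \tag{5}$$

We call a model *smooth* if $\Omega=\mathbb R^n$, $g\in C^2$, $f\in C^1$, and $\Delta(X;\theta)\neq0$ almost surely for each $\theta$. A smooth model has $B=0$ and satisfies (B.1) and the continuity requirements in (ii). Condition (5) holds whenever $\mathbb E_\theta|G|^{1+\varepsilon}$ is bounded near $\theta_0$ for some $\varepsilon>0$.

**Remark 2.** *Theorem 1 contains Theorem 1 of [12]. Condition (A.1) there, with the positive density and invertible Jacobian used in that paper, gives a smooth model. Condition (A.2) is Proposition 1(b). Condition (A.3) says that $H:=\sup_\theta|Gf|$ is integrable, the supremum being over a compact neighborhood. It gives the integrability of $G$ in (B.3). It also gives (5), because*
$$\mathbb E_\theta\big[|G|\mathbf 1\{|G|>K\}\big]\le\int H\,\mathbf 1\{H>K\min_\theta f\}\,dx\to0 .$$

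**Remark 3.** *Suppose that the model has further inputs $Z$ whose law is free of $\theta$. If (B.1) and (B.2) hold conditionally on $Z$, and (B.3) holds after averaging over $Z$, then (3) follows from Fubini's theorem. The conditional Monte Carlo and randomized quasi-Monte Carlo versions of $G$ in [12] have the same mean as $G$, so they inherit its unbiasedness.*

The proof of Theorem 1 integrates by parts on a region where $|\ell|$ and $|J|$ are bounded. The restriction on $|J|$ is removed by (B.1), the restriction on $x$ by (B.2), and the restriction on $|\ell|$ by (B.3) together with $L\ell=w$.

## 3 Sharpness of the Conditions

We first determine what happens without the tail condition, and then test the other assumptions by counterexamples.

### 3.1 Tail Condition

Consider a smooth model, and fix $s<t$ and $y\in\mathbb R^n$. By the implicit function theorem, the set
$$\{(x,\theta)\in D\times(s,t):\ g(x;\theta)=y,\ \Delta(x;\theta)\ne0\}$$
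has countably many components. Each is the graph of a $C^1$ curve $\gamma:(a,b)\to D$ with $\gamma'=-r$. We call these curves the *branches* of $y$, and write $p_\gamma(\theta)=p(\gamma(\theta);\theta)$.

A branch *enters* if $\gamma(\theta)$ has no limit point in $D$ as $\theta\downarrow a$, and *exits* if it has none as $\theta\uparrow b$. Let $m^-_\gamma=p_\gamma(a+)$ if it enters and $m^+_\gamma=p_\gamma(b-)$ if it exits. Otherwise set the corresponding quantity to zero.

**Theorem 2.** *For a smooth model, suppose that $\mathbb E_\theta|\varphi(g)|<\infty$ at $\theta=s,t$ and that $\int_s^t\mathbb E_\theta|G|\,d\theta<\infty$. For a.e. $y$ with $\varphi(y)\ne0$, the limits above exist and the sum*
$$b_{s,t}(y):=\sum_\gamma(m_\gamma^--m_\gamma^+)$$
*over the branches of $y$ converges absolutely. Moreover,*
$$\alpha(t)-\alpha(s)=\int_s^t\mathbb E_\theta[G]\,d\theta+\int_{\{\varphi\ne0\}}\varphi(y)\,b_{s,t}(y)\,dy . \tag{6}$$

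Thus the integrated bias comes entirely from branches that leave every compact subset of $D$. If $\int_s^t\mathbb E_\theta|w|\,d\theta<\infty$, then (3) holds for all bounded $\varphi$ if and only if $b_{s,t}=0$ a.e.

This criterion allows entering and exiting contributions to cancel. Once the performance may contain a smooth factor, (B.2) becomes the exact condition. The next result is an analogue, for the operator $L$, of the Kelvin–Nevanlinna–Royden criterion relating cutoff functions to the divergence theorem [7].

**Theorem 3.** *For a smooth model in which $\mathbb E_\theta|w|$ is locally integrable in $\theta$, the following are equivalent.*

*(a) Condition (B.2) holds.*

*(b) For every bounded Borel $\varphi$, every bounded $h\in C^1(D\times\Theta)$ with $\mathbb E_\theta|Lh|$ locally integrable, and all $s<t$,*
$$\Big[\mathbb E_\theta[\varphi(g)h]\Big]_{\theta=s}^{t}=\int_s^t\mathbb E_\theta[\varphi(g)(hw+Lh)]\,d\theta .$$

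*(c) Statement (b) holds for $\varphi\equiv1$.*

**Example 2.** *On $\mathbb R$, let $g=e^x+\theta$ and $f=\exp(x-e^x)$. Then $p=\exp(-e^x)$ and $w=1$. For $s<y<t$, the branch $\gamma(\theta)=\log(y-\theta)$ exits with $m_\gamma^+=1$. The last term in (6) is $-\int_s^t\varphi(y)\,dy$. A tail condition is therefore needed even for an injective map with a bounded weight.*

### 3.2 Smoothness, Positivity and Uniform Integrability

In Examples 3 and 4 we take $\varphi\equiv1$, so the true derivative is zero.

**Example 3 (smoothness).** *Let $n\ge3$, $D=\Omega=\mathbb R^n$ and $\Theta=(1,2)$. Take the cavitation map of nonlinear elasticity [2],*
$$g(x;\theta)=(|x|^n+\theta)^{1/n}\frac x{|x|},\qquad f(x)\propto e^{-|x|^n}.$$
*Both $g$ and $\partial_\theta g$ are locally bounded. Near zero, the first derivatives are $O(|x|^{-1})$ and the second derivatives are $O(|x|^{-2})$. Hence $g\in W^{2,q}_{\rm loc}$ for $1\le q<n/2$, and $|J|^\beta|\nabla_xJ|$ is locally integrable for $0\le\beta<n-2$.*

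*Direct calculation gives $\Delta=1$, $r=x/(n|x|^n)$ and $w=L\ell=1$. Proposition 1(a), (B.3) and (5) hold, but $\mathbb E_\theta G=1$ for every $\theta$. Neither the exponent $n/2$ in Remark 1 nor the exponent $n-2$ in (B.1) can be lowered.*

*In any dimension, take $g=(|x_1|+\theta,x_2,\dots,x_n)$ with standard normal inputs. Then $w=|x_1|$ has positive mean. So $W^{2,1}_{\rm loc}$ cannot be replaced by Lipschitz maps whose derivatives have locally bounded variation.*

**Example 4 (positivity).** *On $\mathbb R$, let $g=|x|^3+\theta$ and $f=\frac32x^2e^{-|x|^3}$. These functions are $C^2$ and $C^1$, respectively. We have $p=\frac12e^{-|x|^3}$ and $w=1$ for $x\neq0$, so the estimator is biased at every $\theta$. A single zero of the density, located at a singular point, destroys the conclusion.*

**Example 5 (exceptional parameters).** *Let $X$ be standard normal, $\varphi(y)=\mathbf 1\{y\le0\}$, and*
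$$g=x^3+\theta^2x-2\theta^3=(x-\theta)(x^2+\theta x+2\theta^2).$$
*Then $\alpha(\theta)=\mathbb P(X\le\theta)$, and Proposition 1(a) applies. For $\theta\ne0$, we have $r=r_0(x/\theta)$, where $r_0(u)=(2u-6)/(3u^2+1)$ is bounded and has an integrable derivative. Since $w=xr-\partial_xr$, the mean $\mathbb E_\theta|w|$ is bounded, and (B.1)–(B.3) hold. Yet $G(X;0)=0$, whereas $\alpha'(0)=1/\sqrt{2\pi}$. Thus (5) cannot be omitted from Theorem 1(ii).*

*The same happens on a bounded support. If $X$ is uniform on $(-1,1)$, then both $G$ and $B$ vanish at $\theta=0$, whereas $\alpha'(0)=1/2$.*

**Remark 4.** *It also matters that the Jacobian is square. For $g=|x|^2+\theta$ on $\mathbb R^2$ and $f\propto e^{-|x|^2}$, the pseudoinverse gives $r=x/(2|x|^2)$ and the biased weight $-\operatorname{div}(fr)/f=1$. Theorem 1 covers surplus inputs through conditioning, as in Remark 3, but does not extend to pseudoinverse weights.*

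## 4 Applications

### 4.1 Normal and Log-Normal Inputs

Activity networks, queues and option models often involve sums and products of normal and log-normal variables. Call $g$ an *exponential polynomial* if each component is a real-valued finite sum of terms
$$a(\theta)\,x^m e^{\lambda(\theta)\cdot x},$$
where $m$ is a multi-index and $a:\Theta\to\mathbb C$ and $\lambda:\Theta\to\mathbb C^n$ are $C^2$. For such maps, no tail integral has to be checked.

**Corollary 1.** *Let $D=\Omega=\mathbb R^n$, and let $g$ be an exponential polynomial with $\Delta(\cdot;\theta)\not\equiv0$ for each $\theta$. Let $f$ be positive and $C^1$, with*
$$\sup_{x\in\mathbb R^n,\ \theta\in I}e^{A|x|}f(x;\theta)<\infty$$
*for every $A>0$ and every compact $I\subset\Theta$. Then (B.1) and (B.2) hold. Consequently, for any Borel $\varphi$ with $\mathbb E_\theta|\varphi(g)|<\infty$ for all $\theta$:*

*(i) if $\mathbb E_\theta|G|$ is locally integrable, then $G$ is unbiased for almost every $\theta$;*

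*(ii) if $\mathbb E_\theta|G|^{1+\varepsilon}$ is bounded near $\theta_0$ for some $\varepsilon>0$, then $G$ is unbiased at $\theta_0$.*

The density assumption covers nondegenerate normal laws with $C^1$ means and covariances. In these models, a locally bounded second moment of the estimator already implies its unbiasedness.

### 4.2 Maps with Singular Jacobians

Let $X$ be standard normal in $\mathbb R^n$, and let $g=|x|^2x+\theta a$ for a fixed vector $a\ne0$. Then $\Delta=3|x|^{2n}$, and the output density has a pole at the moving point $\theta a$. From $r\cdot x=a\cdot x/(3|x|^2)$ and $w=L\ell$,
$$w=\frac{(a\cdot x)(|x|^2+2n)}{3|x|^4}.$$
This weight does not depend on $\theta$ and is integrable exactly when $n\ge4$. In those dimensions, Proposition 1(a) and Theorem 1(ii) give unbiasedness for every bounded Borel $\varphi$ at every $\theta$.

The field $r$ need not even be locally integrable. In $\mathbb R^2$, let $Q(\tau)$ be rotation through the angle $\tau$, let $X\sim N(0,\theta^2I_2)$ with $\theta>0$, and put
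$$g(x;\theta)=e^{-(|x|^2-1)^{-2}}\,Q\!\left(\frac{\theta}{|x|^2-1}\right)x ,$$
extended by zero on the unit circle. This is a $C^\infty$ map that collapses the circle to a point. Its determinant is radial, independent of $\theta$, and nonzero a.e. We have
$$r=\frac{(-x_2,x_1)}{|x|^2-1},\qquad w=\partial_\theta\log f .$$
The divergence theorem cannot be applied to $fr$ across the circle, since $fr$ is not integrable there. Nevertheless $r\cdot x=0$, so Proposition 1(c) and Theorem 1(ii) apply to every bounded Borel $\varphi$.

### 4.3 Uniform Inputs

Exponential variables generated by inversion lead to maps such as $g_i=-\lambda_i^{-1}\log x_i+c_i-\theta$ on $(0,1)^n$, as in the activity network of [12]. Take $D=(0,\infty)^n$, $\Omega=(-\infty,1)^n$ and $f=1$. The bound $|g|\le R$ keeps $x$ away from the faces $x_i=0$, so Proposition 1(a) applies. The term $B$ is the sum of the contributions from the faces $x_i=1$ found in [13].

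The same reasoning gives (3) for any map, injective or not, that satisfies (B.1) and (B.3) and has $|g|\to\infty$ as $\min_ix_i\to0$, locally uniformly in $\theta$.

## 5 Conclusions

For positive input densities, the invertibility assumption in the GLR theorem can be reduced to the requirement that the estimator be defined almost surely. Integrability of the estimator then controls the singular set, down to a sharp Sobolev exponent. In smooth models with an integrable estimator, the only source of integrated bias is mass that enters or exits at infinity or at the edge of the support. Condition (B.2) excludes this bias, and it is automatic for the normal and log-normal models of Corollary 1. The results concern unbiasedness only, and an estimator covered by them may still have infinite variance.

## A Appendix

We use the Sobolev chain and product rules, absolute continuity on lines, the Gauss–Green theorem with traces, and the area formula, as given in [5].

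Under (B.1), $g$ and $\log f$ are locally absolutely continuous in $\theta$ for a.e. $x$, and we take the version of $J$ with the same property. Then $g$ and $J$ are continuous from $\Theta$ into $L^1_{\rm loc}(D)$, so $J(\cdot;\theta)$ is the weak Jacobian of $g(\cdot;\theta)$ for every $\theta$.

Fix a $C^1$ function $\eta:[0,\infty)\to[0,1]$ with $\eta=1$ on $[0,1]$, $\eta=0$ on $[2,\infty)$ and $|\eta'|\le2$. For $R,M\ge2$, write
$$\kappa_R(u)=\eta(|u|/R),\qquad \eta_M=\eta(|J|/M).$$
Let $V=(-r,1)$, and let $\operatorname{div}$ without a subscript denote divergence in $(x,\theta)$. By (2),
$$\operatorname{div}(hfV)=(hw+Lh)f\quad\text{on }\{\Delta\ne0\}. \tag{7}$$

**Lemma 1.** *Assume (B.1). Let $I=[s,t]\subset\Theta$, and let $\chi:D\times I\to[0,1]$ be Lipschitz with compact support. Put $c=\chi\,\kappa_R(\ell)\,\eta_M$, with $c$ and $Lc$ set to zero where $\Delta=0$. Then $(cw+Lc)f$ is integrable, $cfr$ is bounded, and for every bounded Borel $\phi$,*
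$$\Big[\int_S\phi(g)\,cf\,dx\Big]_{\theta=s}^t=\int_I\!\int_S\phi(g)(cw+Lc)f\,dx\,d\theta+\int_I\!\int_\Sigma\phi(g)\,cf\,r\cdot\nu\,d\sigma\,d\theta. \tag{8}$$

*Proof.* For a matrix $A$, a vector $v$ and a scalar $\lambda$, define
$$\Psi(A,v,\lambda)=e^\lambda\,\kappa_R(\lambda-\log|\det A|)\,\eta(|A|/M)\,(-A^{-1}v,1),$$
with $\Psi=0$ if $\det A=0$. This function vanishes unless $|A|\le2M$ and $|\det A|\ge e^{\lambda-2R}$. It is therefore $C^1$, and both $\Psi$ and its gradient are bounded when $v$ and $\lambda$ range over bounded sets.

By (B.1) and the chain rule, the field
$$F:=\chi\,\Psi(J,\partial_\theta g,\log f)=cfV,$$
extended by zero, is bounded and belongs to $W^{1,1}(\mathbb R^n\times(s,t))$. Its weak derivatives are given by the rules of calculus where $\Delta\neq0$ and vanish a.e. where $\Delta=0$. Thus (7) gives $\operatorname{div}F=(cw+Lc)f\in L^1$.

First let $\phi\in C_c^1(\mathbb R^n)$. Then $\phi(g)F\in W^{1,1}$, and $Lg=0$ gives
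$$\operatorname{div}(\phi(g)F)=\phi(g)\operatorname{div}F .$$
Integrate this equation over $\Omega\times(s,t)$. The last component of the field is $\phi(g)cf$. It is absolutely continuous on $I$ for a.e. $x$, and its derivative integrates to the left side of (8). For the other components, apply the Gauss–Green theorem on $\Omega$ for a.e. $\theta$, using that traces commute with Lipschitz compositions. They contribute $-\int_I\int_\Sigma\phi(g)cf\,r\cdot\nu$. This proves (8) for $\phi\in C_c^1$.

Each term of (8) is the integral of $\phi$ against a finite signed Borel measure on $\mathbb R^n$, namely an image measure under $g$. Finite signed measures that agree on $C_c^1$ are equal. Hence (8) holds for all bounded Borel $\phi$. □

**Proof of Theorem 1**

*Part (i).* Let $\phi$ be a bounded Borel function with bounded support and $|\phi|\le|\varphi|$. Choose $R\ge2$ so that $\phi$ vanishes outside $\{|y|\le2R\}$. Let $\chi_k$ be the cutoffs from (B.2) for $E_{2R,I}$, and apply Lemma 1 with $\chi=\chi_k$. Since $L\ell=w$,
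$$cw+Lc=\chi_k\eta_M\big(\kappa_R(\ell)+\kappa_R'(\ell)\big)w+\kappa_R(\ell)\eta_M\,L\chi_k+\chi_k\kappa_R(\ell)\,L\eta_M . \tag{9}$$
We let $M\to\infty$, then $k\to\infty$, and then $R\to\infty$.

Consider the third term of (9). We have
$$|L\eta_M|\le\frac2M\big(|\partial_\theta J|+|r|\,|\nabla_xJ|\big)\mathbf 1\{M\le|J|\le2M\}.$$
Where $\chi_k\kappa_R(\ell)\ne0$, the functions $f$ and $\partial_\theta g$ are bounded and $p\le e^{2R}$. With $\operatorname{adj}J$ denoting the adjugate matrix, it follows that
$$f|r|=p\,|(\operatorname{adj}J)\,\partial_\theta g|\le C|J|^{n-1}.$$
The contribution of the third term to (8) is therefore at most
$$C\int_{\operatorname{supp}\chi_k}\big(|\partial_\theta J|+|J|^{n-2}|\nabla_xJ|\big)\mathbf 1\{|J|\ge M\}\,dx\,d\theta$$
in absolute value, with $C$ independent of $M$. This tends to zero by (B.1). For $n\le2$, we use that $|J|^{n-2}\le1$ on the region of integration.

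The contribution of the second term is bounded, uniformly in $M$, by
$$\|\phi\|_\infty\int_{E_{2R,I}}|L\chi_k|f\,dx\,d\theta,$$
which tends to zero by (B.2).

For the first term, $|\kappa_R'|\le2/R\le1$. Its product with $\phi(g)$ is bounded in absolute value by $2|G|$ and converges to $\phi(g)w$ in the iterated limit. Dominated convergence applies by (B.3).

Finally, $0\le c\le1$ and $c\to\mathbf 1\{\Delta\ne0\}$. Dominated convergence applies to the boundary integral by (B.3). It applies to the left side of (8) because $\phi$ is bounded, and the limit of $c$ there is one a.e. by (B.1). Thus (3) holds with $\phi$ in place of $\varphi$.

Let $A_N=\{y:|y|\le N,\ |\varphi(y)|\le N\}$, and take $\phi=|\varphi|\mathbf 1_{A_N}$. The expectations of $\phi(g)$ at $s$ and $t$ differ by at most $\int_s^t(\mathbb E_\theta|G|+B^*)\,d\theta$. By monotone convergence, finiteness of $\mathbb E_\theta|\varphi(g)|$ at one parameter implies finiteness at all parameters. Taking $\phi=\varphi\mathbf 1_{A_N}$ and using dominated convergence now proves (3). Lebesgue's differentiation theorem gives (4) a.e.

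*Part (ii).* By (3), it suffices to show that $\mathbb E_\theta G$ is continuous at $\theta_0$. Write $g_\theta=g(\cdot;\theta)$.

We first show that $\varphi(g_\theta)\to\varphi(g_{\theta_0})$ in $\mathbb P_{\theta_0}$-probability. Put $\phi=\arctan\varphi$. Take $c$ as in Lemma 1 with $\chi$ independent of $\theta$, and let $\rho_\theta=(cf)(\cdot;\theta)$. Bounded convergence gives $\rho_\theta\to\rho_{\theta_0}$ in $L^1(S)$. Given $\varepsilon>0$, choose a continuous $\tilde\phi$ with $|\tilde\phi|\le\pi/2$ and
$$\int_S|\phi-\tilde\phi|(g_{\theta_0})\,\rho_{\theta_0}\,dx<\varepsilon .$$
Then
$$\begin{aligned}\int_S|\phi(g_\theta)-\phi(g_{\theta_0})|\rho_{\theta_0}\,dx\le{}&\int_S|\phi-\tilde\phi|(g_\theta)\,\rho_\theta\,dx+\pi\|\rho_\theta-\rho_{\theta_0}\|_1\\&+\int_S|\tilde\phi(g_\theta)-\tilde\phi(g_{\theta_0})|\rho_{\theta_0}\,dx+\varepsilon .\end{aligned}$$
The first integral on the right is continuous in $\theta$ by Lemma 1, and the next two terms tend to zero. The upper limit of the left side is thus at most $2\varepsilon$, and hence is zero. The cutoff can be chosen to make $\int_S(f(x;\theta_0)-\rho_{\theta_0})\,dx$ arbitrarily small, so convergence in probability follows.

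By the continuity of $w$, we now have $G(\cdot;\theta)\to G(\cdot;\theta_0)$ in $\mathbb P_{\theta_0}$-probability. Scheffé's lemma gives $f(\cdot;\theta)\to f(\cdot;\theta_0)$ in $L^1(S)$. Consequently $\mathbb E_\theta[\max(-K,\min(G,K))]$ is continuous at $\theta_0$ for each $K$. By (5), these functions converge to $\mathbb E_\theta G$ uniformly near $\theta_0$. □

**Proof of Proposition 1**

(a) Choose $\chi_k\in C_c^\infty(D)$ with values in $[0,1]$ such that, for each compact subset of $D$, $\chi_k=1$ near that subset for all large $k$. Then $L\chi_k=0$ on $E_{R,I}$ for large $k$. In the bijective case, $(x,\theta)\mapsto(g(x;\theta),\theta)$ is a continuous bijection of $\mathbb R^n\times\Theta$. By invariance of domain it is a homeomorphism, so $\{|g|\le R,\ \theta\in I\}$ is compact.

(b) Take $\chi_k=\prod_i\eta(1+(|x_i|-k)^+)$. Then
$$|L\chi_k|\le2\sum_i|r_i|\,\mathbf 1\{k\le|x_i|\le k+1\},$$
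and the integral against $f$ tends to zero.

(c) Take $\chi_k=\eta(|x|/k)$. Then $|L\chi_k|\le4|r\cdot x|\,|x|^{-2}\,\mathbf 1\{k\le|x|\le2k\}$, and dominated convergence applies. □

**Proof of Theorem 2**

By the area formula, $g(X;\theta)$ has density
$$q_\theta(y)=\sum_{x:\ g(x;\theta)=y,\ \Delta\ne0}p(x;\theta).$$
Along a branch, (2) gives $p_\gamma'=pw$. The area formula and Tonelli's theorem therefore yield
$$\int_s^t\mathbb E_\theta|G|\,d\theta=\int|\varphi(y)|\sum_\gamma\int_a^b|p_\gamma'(\theta)|\,d\theta\,dy<\infty, \tag{10}$$
and the same identity holds without absolute values.

Fix $y$ for which $q_s(y)$, $q_t(y)$ and the sum in (10) are finite. Almost every $y$ with $\varphi(y)\neq0$ has these properties. Each $p_\gamma$ has bounded variation, so it has finite limits at both ends.

Suppose that $\gamma$ does not exit, and let $x_*\in D$ be a limit point as $\theta\uparrow b$. Then $g(x_*;b)=y$. Since $|\Delta|=f/p_\gamma$ along the branch, $p_\gamma$ is bounded and $f(x_*;b)>0$, we have $\Delta(x_*;b)\ne0$. Near $(x_*,b)$ the level set is thus a single graph over an interval containing $b$. The branch meets this graph and so coincides with it to the left of $b$.

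If $b<t$, the graph would extend the component beyond $b$. Hence $b=t$ and $\gamma(\theta)\to x_*$. Conversely, each solution of $g(x;t)=y$ with $\Delta\ne0$ is the right endpoint of exactly one branch. The values $p_\gamma(b-)$ of the branches that do not exit therefore sum to $q_t(y)$. In the same way, the values $p_\gamma(a+)$ of the branches that do not enter sum to $q_s(y)$.

Summing $p_\gamma(b-)-p_\gamma(a+)=\int_a^bp_\gamma'$ over the branches shows that the series for $b_{s,t}(y)$ converges absolutely and that
$$q_t(y)-q_s(y)=\sum_\gamma\int_a^bp_\gamma'\,d\theta+b_{s,t}(y).$$
This identity also shows that $\varphi\, b_{s,t}$ is measurable and integrable on $\{\varphi\neq0\}$. Multiplying by $\varphi(y)$ and integrating gives (6). □

**Proof of Theorem 3**

*(a) implies (b).* The proof of Theorem 1(i) uses only that $f(\cdot;\theta)$ has finite mass, not that its mass is one. Let $C>\sup|h|$ and $\tilde f=(C+h)f$. The ratio $\tilde f/f$ is bounded above and away from zero, so $\tilde f$ inherits (B.2). By (7), its weight satisfies
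$$\tilde w\tilde f=\big((C+h)w+Lh\big)f .$$
Apply (3) to $\tilde f$ and to $Cf$, and subtract.

Statement (b) trivially implies (c).

*(c) implies (a).* Fix a compact interval $I$ and an open interval $I'\supset I$ with compact closure in $\Theta$. Choose $\psi\in C_c^\infty(I')$ with $\psi=1$ near $I$. Let
$$O=\{(x,\theta)\in D\times I':\Delta\ne0\},\qquad d\mu=f\,dx\,d\theta\ \text{ on }O.$$
The measure $\mu$ is finite, and $V$ is $C^1$ on the open set $O$.

We claim that $(\psi,\psi')$ lies in the closure of $\{(\zeta,L\zeta):\zeta\in C_c^\infty(O)\}$ in $L^1(\mu)^2$. By the Hahn–Banach theorem, it suffices to take $a_0,h_0\in L^\infty(O)$ with $\int(a_0\zeta+h_0L\zeta)\,d\mu=0$ for all such $\zeta$, and to prove that
$$\int(a_0\psi+h_0\psi')\,d\mu=0. \tag{11}$$
With $u_0=h_0f$, the hypothesis says that $\operatorname{div}(u_0V)=a_0f$ in the sense of distributions on $O$.

We first smooth $u_0$ by the partition argument of Meyers and Serrin [10]. We use the following form of Friedrichs' commutator lemma [4, Lemma II.1]. If $V$ is $C^1$, $u$ is bounded with compact support in $O$, and $\operatorname{div}(uV)\in L^1$, then the mollifications $u^\delta$ satisfy $\operatorname{div}(u^\delta V)\to\operatorname{div}(uV)$ in $L^1$.

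Let $(\xi_j)_{j\ge1}$ be a smooth partition of unity with $\operatorname{supp}\xi_j\subset O_j$, where the open sets $O_j$ are relatively compact in $O$ and form a locally finite family. Each $\operatorname{div}(\xi_ju_0V)=\xi_ja_0f+u_0L\xi_j$ is integrable. Given $\varepsilon>0$, choose $\delta_j$ so small that $u_j=(\xi_ju_0)^{\delta_j}$ is supported in $O_j$ and
$$\|u_j-\xi_ju_0\|_1+\|\operatorname{div}((u_j-\xi_ju_0)V)\|_1<2^{-j}\varepsilon,\qquad(\xi_jf)^{\delta_j}\le(\xi_j+2^{-j})f .$$
The last inequality can be arranged because $f$ is continuous and positive. Then $u=\sum_ju_j$ is smooth on $O$ and satisfies
$$|u|\le2\|h_0\|_\infty f,\qquad\|u-u_0\|_1+\|\operatorname{div}(uV)-a_0f\|_1<\varepsilon. \tag{12}$$

Next we extend across the singular set. Choose $\psi_1\in C_c^\infty(I')$ equal to one near $\operatorname{supp}\psi$. For $K\ge1$, put
$$h=\psi_1\,\eta(\ell^+/K)\,u/f\ \text{ on }O,\qquad h=0\ \text{ elsewhere}.$$
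Since $\ell\to+\infty$ at every singular point, $h$ vanishes near every point of $(D\times\Theta)\setminus O$. Thus $h$ is bounded and $C^1$. By (7) and $L\ell=w$,
$$(hw+Lh)f=\eta(\ell^+/K)\big(\psi_1\operatorname{div}(uV)+\psi_1'u\big)+K^{-1}\eta'(\ell^+/K)\,\psi_1uw .$$
This function and $hwf$ are integrable, so $h$ is admissible in (c).

By (c), $\mathbb E_\theta h$ is locally absolutely continuous with derivative $\mathbb E_\theta[hw+Lh]$. Hence
$$\int\big(\psi\,(hw+Lh)+\psi'h\big)\,d\mu=0 .$$
Letting $K\to\infty$ gives $\int_O(\psi\operatorname{div}(uV)+\psi'u)\,dx\,d\theta=0$. Letting $\varepsilon\to0$ in (12) proves (11), and with it the claim.

We thus have $\zeta_k\in C_c^\infty(O)$ with $\zeta_k\to1$ and $L\zeta_k\to0$ in $L^1(\mu)$ over $\{\theta\in I\}$. Truncating $\zeta_k$ to $[0,1]$ preserves both limits and leaves it Lipschitz. Choose $\omega_j\in C_c^\infty(D)$ with $0\le\omega_j\le1$ and $\omega_j\to1$ pointwise, and set $\chi_{j,k}=\omega_j+(1-\omega_j)\zeta_k$. Then $\omega_j\le\chi_{j,k}\le1$ and
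$$L\chi_{j,k}=(1-\zeta_k)L\omega_j+(1-\omega_j)L\zeta_k .$$
On $E_{R,I}$ we have $|\Delta|\ge e^{-R}f$, so $L\omega_j$ is bounded there for each fixed $j$. We can therefore choose $k=k(j)$ with $\int_{E_{R,I}}|L\chi_{j,k}|\,d\mu<1/j$. These cutoffs satisfy (B.2). □

**Proof of Corollary 1**

For each $\theta$, $\Delta(\cdot;\theta)$ is a nonzero real-analytic function, so its zero set is null. The model is smooth, and (B.1) holds. We verify Proposition 1(c) by showing that $\int_{E_{R,I}}f|r|<\infty$. All constants below are uniform in $\theta\in I$.

We use the sublevel set theorem of Carbery, Christ and Wright [3]. For each multi-index $\beta$, there are $C,\epsilon>0$ such that every smooth real function $u$ with $\partial^\beta u\ge1$ on $[0,1]^n$ satisfies
$$\operatorname{vol}\{x\in[0,1]^n:|u(x)|\le\tau\}\le C\tau^\epsilon\qquad(\tau>0).$$
The case $\beta=0$ is trivial.

Write $\Delta=\sum_ja_j(\theta)x^{m_j}e^{\lambda_j(\theta)\cdot x}$. For each $i$, this function is annihilated by
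$$\prod_j\big(\partial_{x_i}-\lambda_{j,i}(\theta)\big)^{|m_j|+1},$$
a monic operator of a fixed order $d$ whose coefficients are bounded on $I$. The vector $Y=(\partial_x^\beta\Delta)_{\beta\in\{0,\dots,d-1\}^n}$ therefore satisfies $|\nabla_xY|\le C|Y|$. Gronwall's inequality gives
$$|Y(x;\theta)|\le e^{C|x-x'|}\,|Y(x';\theta)|\qquad\text{for all }x,x'.$$
In particular $Y(0;\theta)\ne0$, since otherwise $\Delta(\cdot;\theta)\equiv0$. By continuity on $I$, there is $c>0$ with $|Y(x;\theta)|\ge ce^{-C|x|}$.

Tile $\mathbb R^n$ by cubes $Q$ with centers $x_Q$ and a common side length. The bounds above allow us to choose that length so small that
$$|Y(x;\theta)-Y(x_Q;\theta)|\le\tfrac12d^{-n/2}|Y(x_Q;\theta)|\qquad(x\in Q).$$
A component of $Y$ that is largest in absolute value at $x_Q$ then keeps its sign on $Q$ and has absolute value at least $c'e^{-C|x_Q|}$ there. Only finitely many $\beta$ occur, so the sublevel set theorem gives a single $\epsilon>0$ with
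$$\operatorname{vol}\{x\in Q:|\Delta(x;\theta)|\le\tau\}\le C\big(\tau e^{C|x_Q|}\big)^\epsilon .$$

On $E_{R,I}$ we have, for every $A>0$,
$$|\Delta|\le e^Rf\le C_Ae^{-A|x|},\qquad f|r|=p\,|(\operatorname{adj}J)\,\partial_\theta g|\le Ce^{C|x|},$$
where $C$ does not depend on $A$. It follows that
$$\int_{E_{R,I}}f|r|\,dx\,d\theta\le C_A'\sum_Qe^{C|x_Q|}\,e^{-\epsilon(A-C)|x_Q|},$$
which is finite for large $A$. This proves (B.2). Assertion (i) follows from Theorem 1(i). Assertion (ii) follows from Theorem 1(ii), applied on a small interval around $\theta_0$. □
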